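# Product formulas given by non-structural imsets: the strictly positive case

Claude

*Autonomous unpublished manuscript*

Every imset gives a product formula, that is, a multiplicative identity among the marginals of a probability measure. For structural imsets this identity is known to express a conditional independence structure. We ask what it expresses for the remaining imsets, and answer for two classes of them, for strictly positive measures with finite domain. If the imset lies in the tangent cone of the standard imset polytope at any vertex, its formula says that certain Bayesian network projections of the measure coincide. The main result is that the opposite behaviour is typical. As the number of variables grows, almost every imset gives, up to multiples, the only product formula of some strictly positive measure, whose domain depends on the imset. With six or more variables this holds throughout an explicit open cone of imsets. Such a formula implies no conditional independence statement.

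AMS classification: 62H22, 62B10, 68T30.

## INTRODUCTION

Studený [8] attached a product formula to every imset. For a regular structural imset he proved that the formula is equivalent to a list of statements of *conditional independence* (CI), and he remarked that regularity is not needed for strictly positive measures. The assumption was later removed altogether [9]. Non-structural imsets have since served as auxiliary objects. Integer combinations of the imsets of valid CI-statements are used for CI inference in [13], and imsets attached to mixed graphs are studied in [1,4]. In these works the formulas are derived from CI-statements and serve to describe them.

The definition in [8], however, allows arbitrary integer exponents. This suggests a question that I have not found in the literature: **what follows from the product formula of an arbitrary imset?** Must it imply a CI-statement, or at least some product formula other than its own powers? Is the number of systems of product formulas finite, as the number of CI-structures is?

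Section 2 shows that the equivalence theorem for strictly positive measures is the case of one vertex of the standard imset polytope [12], and that it has a counterpart at every vertex (Theorem 1). So many non-structural formulas split into simpler ones. Some of them even characterize non-decomposable Markov nets.

The rest of the paper shows that splitting is exceptional. Theorem 2 gives a condition on the signs of the upper sums of an imset under which some strictly positive measure satisfies its formula and no essentially different one. For six or more variables this yields infinitely many systems of product formulas. Theorem 3 shows that the proportion of imsets satisfying the condition tends to one as the number of variables grows.

The main difficulty is exactness. On a fixed domain a product formula imposes one equation too many, and for most imsets only product measures solve it (Assertion 1). We first solve it up to a constant factor. This factor is an algebraic number, and we cancel it by a construction in which the domain is chosen according to its minimal polynomial.

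## NOTATION AND CONVENTIONS

The basic set $N$ has $n\ge 2$ elements, $\mathcal U=\{S\subset N;\ |S|\ge2\}$, and inclusions need not be strict. An *imset* is a function $u:\mathcal U\to\mathbb Z$. Its *natural extension* $\overline u$ to all subsets of $N$ is determined by $\sum_S\overline u(S)=0$ and $\sum_{S\ni i}\overline u(S)=0$ for $i\in N$. The indicator of a single set $T$ is $\delta_T$.

The imset of a CI-statement $A\perp B|C$ (with $A,B$ nonempty) has the extension $\delta_{ABC}-\delta_{AC}-\delta_{BC}+\delta_C$. An imset is *structural* if it is a nonnegative rational combination of such imsets.

**Throughout, a measure is a strictly positive probability measure on a product $\prod_{i\in N}X_i$ of nonempty finite sets.** Its marginal for $S$ is $P^S$, with $P^\emptyset=1$. We put
$$f^P_S=P^S\Big/\prod_{i\in S}P^{\{i\}},$$
and regard marginals and these ratios as functions on the whole domain.

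## 1. THE FORMULAS SATISFIED BY A MEASURE

We begin by writing product formulas additively and naming the property to be studied.

**Def. 1** (product formula, solitary imset)
For a measure $P$ and an imset $u$ put
$$\ell_u^P=\sum_{S\subset N}\overline u(S)\ln P^S=\sum_{S\in\mathcal U}u(S)\ln f_S^P .$$
The measure *satisfies the product formula given by* $u$ iff $\ell^P_u$ vanishes identically. Let $L(P)$ be the set of all such $u$. A nonzero imset $u$ is *solitary* iff, for some measure $P$, the set $L(P)$ consists exactly of the imsets that are rational multiples of $u$.

The first notion is that of [8], after taking logarithms. The set $L(P)$ is a group, and it contains every imset that is a real linear combination of its members. A CI-statement holds in $P$ iff its imset belongs to $L(P)$.

**Def. 2** (portrait)
The *portrait* of $u$ is the function $c_u(T)=\sum_{S\supset T}u(S)$, $T\in\mathcal U$.

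By Möbius inversion, $u\mapsto c_u$ is a linear bijection of the set of imsets onto itself. It is the transformation behind characteristic imsets [11]. The portrait of the imset of a CI-statement is a nonzero zero-one function.

**Def. 3** (measure above a set)
A measure $P$ is *above* $A\in\mathcal U$ iff $f^P_S\equiv1$ for all $S\not\supset A$. It is then also above every subset of $A$ belonging to $\mathcal U$.

**Example 1**
Let $T\in\mathcal U$ and $0<|r|<1$. Take $X_i=\{-1,1\}$ for $i\in T$ and one-point sets elsewhere, and put $\chi=\prod_{i\in T}x_i$. The *parity measure* $R=2^{-|T|}(1+r\chi)$ is above $T$, and $\ell^R_v=c_v(T)\ln(1+r\chi)$ for every imset $v$.

Measures $P_1,\dots,P_m$ over $N$ have a *joint product* $P$ over $N$, in which the $i$-th variable is the tuple of the $i$-th variables of independent samples $x^1,\dots,x^m$. Clearly
$$\ell^P_v(x^1,\dots,x^m)=\sum_k\ell^{P_k}_v(x^k). \tag{1.1}$$
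In particular, if $\ell_v^P$ is constant, then so is each $\ell_v^{P_k}$.

## 2. FORMULAS THAT SPLIT

This section treats the imsets that point from a vertex of the standard imset polytope into the polytope. It is independent of the later sections.

For an acyclic directed graph $G$ on $N$ with parent sets $pa(i)$, the *standard imset* $u_G$ and the *projection* $P_G$ of a measure $P$ are given by
$$\overline{u}_G=\delta_N-\delta_\emptyset+\sum_{i\in N}\big(\delta_{pa(i)}-\delta_{\{i\}\cup pa(i)}\big),\qquad P_G=\prod_{i\in N}\frac{P^{\{i\}\cup pa(i)}}{P^{pa(i)}} .$$
The projection is again a measure. The imsets $u_G$ are the vertices of the *standard imset polytope* [12].

**THEOREM 1**
Let $G,H_1,\dots,H_m$ be acyclic directed graphs on $N$. Suppose that $u$ or $-u$ equals $\sum_k\lambda_k(u_{H_k}-u_G)$ with all $\lambda_k>0$. For a measure $P$ the following conditions are equivalent:

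(a) $u\in L(P)$,

(b) $u_{H_k}-u_G\in L(P)$ for all $k$,

(c) $P_{H_k}=P_G$ for all $k$.

Proof: Since $\ell^P_{u_H}=\ln(P/P_H)$, we have $\ell^P_{u_H-u_G}=\ln(P_G/P_H)$. This gives (c)$\Leftrightarrow$(b)$\Rightarrow$(a). Under (a), the function $\sum_k\lambda_k\ln(P_G/P_{H_k})$ vanishes. Its expectation with respect to $P_G$ is a positive combination of the relative entropies $D(P_G\|P_{H_k})$. Hence they all vanish, which is (c). ■

**Remark** Taking the relative entropy between two measures built from marginals is a familiar step in proofs of conditional information inequalities [5,10,15]. The point here is its connection with the polytope. For a complete graph $G$ one has $u_G=0$ and $P_G=P$. The imset of $A\perp B|C$ is standard: order the variables as $C,A,B$ and the rest, and omit just the arrows from $A$ to $B$. So the vertex $0$ gives back the equivalence of the formula of a structural imset with its CI-statements.

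**Example 2** (Markov nets)
Let an undirected graph have $m\ge1$ missing edges. Let $v_1,\dots,v_m$ be the imsets of the corresponding statements $a\perp b\,|\,N\setminus\{a,b\}$, and put $u=mv_1-v_2-\dots-v_m$. Then
$$-u=(0-v_1)+\sum_{k\ge2}(v_k-v_1).$$
By Theorem 1, the formula of $u$ is equivalent to the pairwise Markov property. As $u(N)=1$, it expresses $P$ as a product of integer powers of its proper marginals, whether or not the graph is triangulated. For instance, a measure is Markov for the cycle $1-2-3-4-1$ iff
$$P=\Big(\frac{P^{124}P^{234}}{P^{24}}\Big)^{2}\cdot\frac{P^{13}}{P^{123}P^{134}} .$$

**Example 3** (inference rules)
Two known rules that structural imsets do not provide follow from Theorem 1.

a) Let $n=3$, $1\perp2|3$ and $1\perp3|2$. Subtraction gives $\delta_{12}-\delta_{13}\in L(P)$. This imset equals $(u_H-u_G)+(u_{H'}-u_G)$, where $G$ has the single arrow $1\to2$, $H$ has no arrow, and $H'$ is $2\leftarrow1\to3$. Hence $u_H-u_G=\delta_{12}\in L(P)$, so $1\perp2$ and therefore $1\perp23$. This is the intersection property.

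b) Let $n=4$, $3\perp4|1$, $3\perp4|2$, $1\perp2$ and $1\perp2|3$. Adding the first three imsets and subtracting the last gives
$$\delta_{134}+\delta_{234}-\delta_{123}+\delta_{12}-\delta_{14}-\delta_{24}\in L(P).$$
Let $H$ have the four arrows from $\{3,4\}$ to $\{1,2\}$, and let $G$ have in addition $3\to4$. Let $H'$ consist of $4\to1\to3$ and $4\to2\to3$. The displayed imset is $(u_H-u_G)+(u_{H'}-u_G)$, and $u_H-u_G=\delta_{34}$. Hence $3\perp4$. This rule is otherwise derived from conditional Ingleton inequalities or self-adhesivity [3,10].

## 3. FORMULAS VALID UP TO A CONSTANT

We now construct measures for which $\ell_u$ is a nonzero constant of known sign. Each of them forces any other imset with constant $\ell_v$ to be proportional to $u$ in a few coordinates of the portrait. In this section $u$ is fixed and $c=c_u$.

**Def. 4** (block)
A measure $Q$ is a *block* iff $\ell^Q_u$ is a nonzero constant $\kappa(Q)$ and $\exp\kappa(Q)$ is an algebraic number. A block *ties* a class $\mathcal T\subset\mathcal U$ iff, for every imset $v$ with $\ell_v^Q$ constant, there is $\lambda\in\mathbb R$ such that $c_v=\lambda c$ on $\mathcal T$ and $\ell^Q_v=\lambda\kappa(Q)$.

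**Def. 5** (frustrated quadruple)
Let $D_1,D_2,D_3$ be nonempty pairwise disjoint subsets of $U\subset N$, and put $T_j=U\setminus D_j$. Suppose that the *core* $T_1\cap T_2\cap T_3$ has at least two elements. The quadruple $(U;T_1,T_2,T_3)$ is *frustrated* iff $c(U)\,c(T_j)<0$ for $j=1,2,3$. Its *top* is $U$, and its *sign* is the sign of $c(U)$.

**Lemma 1**
For every frustrated quadruple there is a block $Q$ above its core that ties $\{U,T_1,T_2,T_3\}$ and satisfies $c(U)\,\kappa(Q)<0$.

Proof: I. *The measure.* Put
$$X_i=\{(x_{i1},x_{i2},x_{i3})\in\{-1,1\}^3;\ x_{i1}x_{i2}x_{i3}=1,\ \ x_{ij}=1\text{ whenever } i\notin T_j\},$$
and $\chi_j=\prod_{i\in N}x_{ij}$. Then $\chi_1\chi_2\chi_3=1$ and $\chi_j$ depends only on the variables in $T_j$. An element of $U$ lies in at least two of the sets $T_j$. Hence averaging $\chi_j$ uniformly over any one variable in $T_j$ gives zero. It follows that $1,\chi_1,\chi_2,\chi_3$ are orthonormal under the uniform measure.

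For $J_1,J_2,J_3\ge0$ put $t_j=\tanh J_j$. Define $g_j$ by $\tanh g_j=t_kt_l$, where $\{j,k,l\}=\{1,2,3\}$, and put $h_j=J_j-g_j$. Let $Q$ have the following density with respect to the uniform measure:
$$\varphi=Z^{-1}\exp\Big(-\sum_jJ_j\chi_j\Big)=1-\sum_j\chi_j\tanh h_j,\qquad Z=(1-t_1t_2t_3)\prod_j\cosh J_j .$$
The second expression comes from expanding $\prod_j(1-t_j\chi_j)$. This is the antiferromagnetic Ising triangle, with its three bonds placed on $T_1,T_2,T_3$.

II. *Its marginals.* The union of any two of the sets $T_j$ is $U$. Therefore:

- $f^Q_S=\varphi$ if $S\supset U$;
- $f^Q_S=\varphi_j:=1-\chi_j\tanh h_j=e^{-h_j\chi_j}/\cosh h_j$ if $S\supset T_j$ and $S\not\supset U$;
- $f_S^Q=1$ otherwise.

So $Q$ is above the core, and for every imset $v$
$$\ell_v^Q=c_v(U)\ln\varphi+\sum_j\big(c_v(T_j)-c_v(U)\big)\ln\varphi_j. \tag{3.1}$$
This is a linear combination of $1,\chi_1,\chi_2,\chi_3$, in which $\chi_j$ has the coefficient $-g_jc_v(U)-h_jc_v(T_j)$.

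By frustration there are rational $\vartheta_j\in(0,1)$ with $\vartheta_jc(U)+(1-\vartheta_j)c(T_j)=0$. Suppose that
$$J_j>0\quad\text{and}\quad g_j=\vartheta_jJ_j\qquad(j=1,2,3). \tag{3.2}$$
Then $\ell^Q_v$ is constant iff $c_v=\lambda c$ on the four sets for some $\lambda$. In that case $\ell_v^Q=\lambda\ell^Q_u$ by (3.1). Since $c(T_j)-c(U)=-c(U)/(1-\vartheta_j)$, we get $\ell_u^Q=-c(U)\Phi(J)$, where
$$\Phi(J)=\ln Z-\sum_j\frac{\ln\cosh((1-\vartheta_j)J_j)}{1-\vartheta_j}.$$

III. *A solution of (3.2) with $\Phi>0$.* For $\tau\in[0,1)$ let $J_j(\tau)$ be the unique nonnegative solution of
$$\tanh J_j\cdot\tanh(\vartheta_jJ_j)=\tau .$$
These functions are continuous and strictly increasing, and they are smooth for $\tau>0$. Put $\pi(\tau)=t_1t_2t_3$ along this curve.

As $\tau\to0$ we have $\pi(\tau)=O(\tau^{3/2})$. As $\tau\to1$ we have $1-t_j=o(1-\tanh(\vartheta_jJ_j))$, because $\vartheta_j<1$. Also $1-\tanh(\vartheta_jJ_j)\le1-\tau$, so $1-\pi(\tau)=o(1-\tau)$. Thus $\pi(\tau)<\tau$ near $0$ and $\pi(\tau)>\tau$ near $1$. Let $\tau^*$ be the least positive solution of $\pi(\tau)=\tau$.

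Along the curve, $t_j\tanh g_j=\pi(\tau)$ and $t_j\tanh(\vartheta_jJ_j)=\tau$. Hence (3.2) holds at $\tau^*$, while $g_j<\vartheta_jJ_j$ for $0<\tau<\tau^*$. The derivative of $\ln Z$ in $J_j$ is the $Q$-expectation of $-\chi_j$, which is $\tanh h_j$. So for $0<\tau<\tau^*$
$$\frac{\partial\Phi}{\partial J_j}=\tanh(J_j-g_j)-\tanh(J_j-\vartheta_jJ_j)>0 .$$
Consequently $\Phi(J(\tau^*))>\Phi(0)=0$.

IV. *Algebraicity.* As the $\vartheta_j$ are rational, all the relations above between $\tau$ and the numbers $e^{2J_j}$ are semialgebraic over $\mathbb Q$. By the Tarski–Seidenberg theorem, $\tau^*$ and the numbers $e^{2J_j(\tau^*)}$ are algebraic. So are the values of the functions $f_S^Q$, and hence so is $\exp\ell_u^Q$. ■

The next lemma lets the variables in a set $A$ decide which of several measures above $A$ is in use.

**Lemma 2**
Let $R,Q_1,\dots,Q_m$ be measures above $A$, where $R$ has one-point state spaces outside $A$. Let $\sigma$ map the domain of $R$ to $\{0,1,\dots,m\}$. Then there is a measure $P$ above $A$, on the domain of the joint product of $R,Q_1,\dots,Q_m$, such that for every imset $v$
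$$\ell^P_v(y,x^1,\dots,x^m)=c_v(A)\ln f^R_A(y)+\ell_v^{Q_{\sigma(y)}}(x^{\sigma(y)}). \tag{3.3}$$
The last term is read as $0$ if $\sigma(y)=0$.

Proof: Let $Q_k^\circ$ be the product of the one-dimensional marginals of $Q_k$. Draw $y$ from $R$. Given $y$, draw the $x^k$ independently, from $Q_k$ if $k=\sigma(y)$ and from $Q_k^\circ$ otherwise.

If $S\not\supset A$, the $S$-marginals of $Q_k$ and $Q_k^\circ$ agree. So $P^S$ is the joint product of $R^S$ and the $(Q_k^\circ)^S$, and $f^P_S=1$. This also identifies the one-dimensional marginals of $P$.

If $S\supset A$, the variables in $S$ determine $y$. Hence $f^P_S=f^R_A\cdot f_S^{Q_{\sigma(y)}}$, with the second factor omitted if $\sigma(y)=0$. Take logarithms, multiply by $v(S)$ and sum. ■

**Lemma 3**
Let $Q$ be a block above $T$ that ties $\mathcal T$, and let $c(T)\ne0$. Then there is a block above $T$ that ties $\mathcal T\cup\{T\}$.

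Proof: Put $\kappa=\kappa(Q)$ and define $r$ by $(1+r)/(1-r)=\exp(\kappa/c(T))$. Then $r$ is algebraic and $0<|r|<1$. Apply Lemma 2 to $Q_1=Q$ and the parity measure on $T$ with parameter $r$. Take $\sigma=0$ where $\chi=1$, and $\sigma=1$ where $\chi=-1$. On these two parts of the domain, $\ell^P_v$ equals respectively
$$c_v(T)\ln(1+r)\qquad\text{and}\qquad c_v(T)\ln(1-r)+\ell_v^Q .$$
For $v=u$ both equal $c(T)\ln(1+r)\neq0$, so $P$ is a block.

Suppose $\ell_v^P$ is constant. Then $\ell^Q_v$ is the constant $c_v(T)\kappa/c(T)$. As $Q$ ties $\mathcal T$, there is $\lambda$ with $c_v=\lambda c$ on $\mathcal T$ and $\ell_v^Q=\lambda\kappa$. Hence $c_v(T)=\lambda c(T)$ and $\ell^P_v=\lambda\kappa(P)$. ■

## 4. REMOVING THE CONSTANT

We first show why the constant cannot in general be removed on a domain chosen in advance. Then we remove it on a domain adapted to the blocks.

**Assertion 1**
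Fix $N$ and the sets $X_i$. Among the imsets with $|u(S)|\le M$ for all $S\in\mathcal U$, consider those whose formula is satisfied by some measure on this domain with $f_N^P\not\equiv1$. Their proportion tends to $0$ as $M\to\infty$.

Proof: Let $\Omega$ be the open set of measures with $f^P_N\not\equiv 1$. Allow $u$ to be real, and put
$$F(P,u)=\sum_xP(x)\ell_u^P(x)=\sum_{S\in\mathcal U}u(S)\,m_P(S),$$
where $m_P(S)=\sum_xP(x)\ln f_S^P(x)$ is the multiinformation. On $\Omega$ we have $m_P(N)>0$, so $\{F=0\}$ is a smooth hypersurface in $\Omega\times\mathbb R^{\mathcal U}$.

The differential of $F$ in $P$ is represented by $\ell^P_u$. So if $\ell_u^P\equiv0$, then $(P,u)$ lies on the hypersurface and is a critical point of its projection to $\mathbb R^{\mathcal U}$. By Sard's theorem, the cone of all such $u$ has Lebesgue measure zero.

This cone is definable in the real exponential field, which is o-minimal [14]. Hence its closure has measure zero too. The integer points of a closed cone of measure zero have density zero. ■

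The cancellation rests on a fact about matrices. The device of changing the basis to make an eigenvector positive is borrowed from the theory of Perron numbers [6].

**Lemma 4**
For every positive real algebraic number $\rho$ there are square matrices $B_1,B_2$ with positive integer entries, and strictly positive probability vectors $p,q$, such that
$$(B_1-\rho B_2)\,q=0,\qquad p^{\top}(B_1-\rho B_2)=0 .$$

Proof: The companion matrix $W$ of the minimal polynomial of $\rho$ is rational and has $\rho$ as a simple eigenvalue. Choose real right and left eigenvectors $q,p$ with $p^\top q=1$.

Any two pairs of a vector and a covector with scalar product $1$ differ by a change of basis. So some real change of basis makes both $p$ and $q$ strictly positive. This is an open condition, so a rational change of basis does the same. Apply it to $W$.

The spectral projection $qp^\top$ has positive entries and is a real polynomial in $W$. Approximate the coefficients of this polynomial by rationals. We obtain a rational matrix $B_2$ commuting with $W$, such that $B_2$ is close to $qp^\top$ and $B_1=B_2W$ is close to $\rho\,qp^\top$. Both then have positive entries. Moreover
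$$B_1-\rho B_2=B_2(W-\rho I)=(W-\rho I)B_2,$$
which gives the two equalities. Finally, multiply $B_1,B_2$ by a common denominator and normalize $p$ and $q$. ■

**Lemma 5**
Let $A=\{a,b\}$ with $c_u(A)\ne0$. Let $Q_1,Q_2$ be blocks for $u$ above $A$ with $\kappa(Q_1)\kappa(Q_2)<0$. Then there is a measure $P$ such that $u\in L(P)$, and such that $\ell_v^{Q_1}$ and $\ell^{Q_2}_v$ are constant whenever $\ell^P_v$ is.

Proof: Put $k_0=1$ and $k_j=\exp(-\kappa(Q_j)/c_u(A))$ for $j=1,2$. These numbers are algebraic, and after renumbering $k_1>1>k_2$. Apply Lemma 4 to $\rho=(1-k_2)/(k_1-1)$. Let $d$ be the order of the matrices, and let $m$ be an integer exceeding all entries of $B_1+B_2$.

Give both $a$ and $b$ the state space $\{1,\dots,d\}\times\mathbb Z_m$, and give the other variables one-point spaces. For each pair $(i,j)$ choose a function $\sigma_{ij}:\mathbb Z_m\to\{0,1,2\}$ that takes the value $1$ exactly $B_1(i,j)$ times and the value $2$ exactly $B_2(i,j)$ times. Define
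$$\sigma\big((i,y),(j,z)\big)=\sigma_{ij}(y+z),\qquad R\big((i,y),(j,z)\big)=\frac{p_i}{m}\cdot\frac{q_j}{m}\cdot k_{\sigma_{ij}(y+z)} .$$
For fixed $(i,y)$,
$$\sum_{j,z}\frac{q_j}{m}\big(k_{\sigma_{ij}(y+z)}-1\big)=\frac{k_1-1}{m}\sum_j\big(B_1(i,j)-\rho B_2(i,j)\big)q_j=0 .$$
The same computation applies with the roles of $a$ and $b$ exchanged. So $R$ is a measure with the marginals $p_i/m$ and $q_j/m$, and $f_A^R=k_\sigma$.

Take $P$ from Lemma 2. By (3.3), $\ell_u^P$ is $0$ where $\sigma=0$, and it is $c_u(A)\ln k_j+\kappa(Q_j)=0$ where $\sigma=j\in\{1,2\}$. Both values $1$ and $2$ are attained, so (3.3) also gives the last claim. ■

## 5. MAIN RESULT

The blocks can now be assembled. We obtain a sufficient condition for solitariness that depends only on the signs of the portrait, and then show that it is almost always met.

**Def. 6** (frustrated imset)
An imset $u$ is *frustrated* iff the following conditions hold:

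[a] every two-element set $A$ has $c_u(A)\neq0$, and lies in the cores of frustrated quadruples of both signs;

[b] every three-element set lies in the core of a frustrated quadruple;

[c] every $T\in\mathcal U$ with $c_u(T)\ne0$ is a member of a frustrated quadruple or lies in the core of one.

**THEOREM 2**
Every frustrated imset $u$ is solitary. A measure witnessing this satisfies no CI-statement.

Proof: I. *Construction.* List the block of Lemma 1 for every frustrated quadruple. For every such quadruple and every $T\in\mathcal U$ in its core with $c_u(T)\ne0$, list also the block that Lemma 3 produces from it.

Each listed block $Q$ is above some two-element set $A$. By [a] and Lemma 1, there is another block above $A$ whose constant has the opposite sign. Lemma 5 turns the two into a measure $P_Q$ with $u\in L(P_Q)$.

For every $T\in\mathcal U$ with $c_u(T)=0$ take also a parity measure on $T$. By Example 1 it satisfies the formula of $u$. Let $P$ be the joint product of these parity measures and all the $P_Q$. By (1.1), $u\in L(P)$. So every imset that is a rational multiple of $u$ belongs to $L(P)$.

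II. *No other formula holds.* Let $v\in L(P)$. By (1.1), $\ell_v$ is constant for every factor of $P$. The parity factors give $c_v(T)=0$ whenever $c_u(T)=0$. For the other sets put $\lambda(T)=c_v(T)/c_u(T)$.

By Lemma 5, $\ell_v^Q$ is constant for every listed block. So, for each frustrated quadruple, $\lambda$ takes a single value on its four members and on all subsets of its core where $\lambda$ is defined.

By [a], $\lambda$ is defined on all two-element sets. By [b], it agrees on any two of them that intersect, and hence on all of them. Every core contains a two-element set, so by [c] the function $\lambda$ is constant. Thus $c_v=\lambda c_u$, and $v=\lambda u$ with $\lambda$ rational.

III. By [a], the portrait of $u$ takes both signs. So no multiple of $u$ is the imset of a CI-statement. ■

**Consequence 1**
Let $n\ge6$. Every imset with $(-1)^{|T|}c_u(T)>0$ for all $T\in\mathcal U$ is solitary. In particular, infinitely many different sets $L(P)$ occur over $N$.

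Proof: Any $U$ with $|U|\ge5$ and any three distinct singletons $D_j\subset U$ give a frustrated quadruple. Taking $|U|=5$ and $|U|=6$ proves [a], and $|U|=6$ proves [b]. For [c], sets with at most three elements lie in cores, sets with four elements occur as $T_1$, and larger sets occur as tops. The stated inequalities define a nonempty open cone, which contains infinitely many pairwise non-proportional imsets. ■

**Example 4**
The imset $u(S)=(-1)^{|S|}2^{\,n-|S|}$ has the portrait $(-1)^{|T|}$. So for $n=6$ there is a measure satisfying
$$\prod_{S\in\mathcal U}\big(f^P_S\big)^{(-2)^{6-|S|}}=1$$
and no product formula other than the powers of this one.

For disjoint $A\in\mathcal U$ and $B\subset N$, call $\{T;\ A\subset T\subset A\cup B\}$ an *interval of length* $|B|$.

**Lemma 6**
Let $k\ge1$ and $n\ge7k+1$. Suppose that $c_u$ is nonzero on all two-element sets, and takes both a positive and a negative value on every interval of length $k$. Then $u$ is frustrated.

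Proof: I. Let $T\in\mathcal U$, $T\subset U$, $|U\setminus T|\ge3k$ and $c_u(U)\ne0$. Choose pairwise disjoint $k$-element sets $B_1,B_2,B_3\subset U\setminus T$. Between $U\setminus B_j$ and $U$ choose $T_j$ with $c_u(T_j)c_u(U)<0$. This is a frustrated quadruple with top $U$, and its core contains $T$.

II. Let $2\le|T|\le n-4k$, and choose a $k$-element set $B$ disjoint from $T$. Between $N\setminus B$ and $N$ there is a set $U$ with $c_u(U)$ of either prescribed sign, and I applies to it. As $n-4k\ge4$, this proves [a] and [b]. It also proves [c] for these sets $T$.

III. Any larger set has at least $3k+2$ elements. If $c_u$ is nonzero on it, then it is a top by I, applied with one of its two-element subsets. ■

**THEOREM 3**
There is an absolute constant $K$ with the following property. For all $n\ge 2$ and all integers $M\ge1$, among the imsets with $|u(S)|\le M$ for all $S\in\mathcal U$, the proportion of frustrated imsets, and hence of solitary ones, is at least $1-Kn^22^{-n/2}$.

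Proof: We may assume $n\ge8$. Let the numbers $u(S)$ be independent and uniform on $\{-M,\dots,M\}$. Their variance is $s^2=M(M+1)/3\ge M^2/3$. We verify the assumptions of Lemma 6 for $k=\lfloor(n-1)/7\rfloor$.

I. *Two-element sets.* For $|A|=2$, the number $c_u(A)$ is a sum of $2^{n-2}$ of these variables. Their normalized third absolute moment is at most $M/s\le\sqrt3$. By the Berry–Esseen theorem, $c_u(A)=0$ has probability $O(2^{-n/2})$, uniformly in $M$.

II. *A moment bound.* Let $Y$ be a sum of $j$ of the variables. Each has fourth moment at most $M^2s^2\le3s^4$, so $\mathsf EY^4\le3(\mathsf EY^2)^2$. Hölder's inequality gives $\mathsf E|Y|\ge(\mathsf EY^2/3)^{1/2}$. By symmetry, the positive part satisfies $\mathsf EY_+\ge M\sqrt j/6$.

III. *One interval.* Fix an interval given by $A$ and $B$ with $|B|=k$. Put $m=2^{\,n-|A|-k}$ and
$$\Psi=\sum_{D\subset B}\big(c_u(A\cup(B\setminus D))\big)_+ .$$
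The value of the portrait in the term for $D$ is a sum of $m2^{|D|}$ variables. By II,
$$\mathsf E\Psi\ge\frac M6\sqrt m\,(1+\sqrt2)^k .$$

For each $E\subset B$ there are $m$ sets $S\supset A$ with $B\setminus S=E$. For such a set, $u(S)$ occurs in $2^{k-|E|}$ terms. So changing it changes $\Psi$ by at most $b_S=2M\cdot2^{k-|E|}$. No other variable occurs, and $\sum_Sb_S^2=4M^2m\,5^k$.

The bounded differences inequality [7] states that $\mathrm{Prob}(\Psi\le\mathsf E\Psi-t)\le\exp(-2t^2/\sum_S b_S^2)$. With $t=\mathsf E\Psi$ it gives
$$\mathrm{Prob}(\Psi=0)\le\exp(-\beta^k/72),\qquad\beta=(1+\sqrt2)^2/5>1 .$$
This bounds the probability that $c_u$ has no positive value on the interval. By symmetry, the same bound holds for negative values.

IV. There are at most $3^n$ intervals. So the assumptions of Lemma 6 fail with probability at most $O(n^22^{-n/2})+2\cdot3^n\exp(-\beta^k/72)$. The second term decreases doubly exponentially in $n$, and is absorbed by the first. ■

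**Remark** The estimate is asymptotic, and the constant $K$ obtained in this way is very large. For small $n$ one should check Def. 6 directly, as in Consequence 1.

## CONCLUSIONS

For strictly positive measures, product formulas show two opposite kinds of behaviour:

- in the tangent cones of the standard imset polytope, they split into equalities of Bayesian network projections, and CI-structures arise at the vertex $0$;
- for frustrated imsets, which are almost all imsets when $n$ is large, they imply no formula except their own powers, and no CI-statement.

The second conclusion remains true if measures with zeros are admitted, since the witnesses are still available. By Assertion 1, it depends on the freedom to choose the domain after the imset. This is also how the construction differs from fractional belief propagation, where an exponent is tuned to a given model so as to make the partition function exact [2].

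The two theorems do not classify all imsets. Frustration is only a sufficient condition, and it cannot hold for $n\le4$. I do not know the least $n$ for which infinitely many sets $L(P)$ occur; by Consequence 1 it is at most six. Nor do I know how small the domain of a witnessing measure can be in terms of the exponents.
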